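# A Short Proof of the Capacity Formula for Random Channels with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an infinite array of independent copies of a nonnegative random variable $V$ with $\mathbb E[V]>0$ and $\mathbb E[(V\ln V)^2]<\infty$, and fix $\gamma>0$. Normalizing the rows of its $n\times\lceil\gamma n\rceil$ corner gives a discrete memoryless channel. A theorem of Sutter, Sutter and Lygeros states that the capacity of this channel tends to $\mathrm{Ent}(V)/\mathbb E[V]$ almost surely and in $L^2$, where $\mathrm{Ent}(V):=\mathbb E[V\ln V]-\mathbb E[V]\ln\mathbb E[V]$. We give a short, self-contained proof, which yields convergence in $L^s$ for every finite $s\ge1$. The upper bound assigns one random walk to each input symbol. The lower bound uses a fixed number of input symbols and the ordinary strong law of large numbers.

## 1. Introduction

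A discrete memoryless channel (DMC) with $n$ inputs and $m$ outputs is a stochastic $n\times m$ matrix $\mathsf W$, whose row $\mathsf W_x$ is the output distribution for the input $x$. By Shannon's coding theorem [1], the largest rate of reliable communication over $\mathsf W$ is the capacity

$$
C(\mathsf W)=\max_{p\in\Delta_n} I(p,\mathsf W),\qquad I(p,\mathsf W):=\sum_{x=1}^n p_x\,D(\mathsf W_x\|p\mathsf W). \tag{1}
$$

Here $p\mathsf W:=\sum_x p_x\mathsf W_x$, and $D$ is the relative entropy. This maximum can rarely be evaluated explicitly. Sutter, Sutter and Lygeros [2, Theorem 2.3] found that it has an explicit limit for large channels with normalized i.i.d. entries, under a second moment condition. In this paper we give a simpler proof of their theorem.

The argument in [2] bounds the capacity from above by a Lagrange dual function and from below by the mutual information of the uniform input distribution. It needs control of the extreme rows and of the column sums of a growing matrix. The passage from one fixed row to the extreme one among $n$ rows is the delicate step, and it is asserted there without proof [2, Lemmas 2.11, 2.12 and C.2]. It does not follow from row-by-row convergence (see Remark 2.5). For almost sure convergence it can be supplied by the uniform law of large numbers of Bai and Yin [3, Lemma 2], which is also the tool used for these matrices in spectral theory [4]. Convergence in $L^2$ then still needs a separate argument.

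Our proof uses no duality theory, uniform law of large numbers, truncation or concentration inequality. It rests on three observations.

1. If all but $N$ rows are within relative entropy $K$ of the uniform distribution, then the capacity is at most $\ln(e^K+N)$.
2. For $K$ above the claimed limit, each row is controlled by a single random walk with negative drift. The number of rows that are ever exceptional then has finite mean, which settles the almost sure upper bound and the integrability together.
3. A fixed number of rows suffices for the lower bound, so no uniformity is needed there.

The ingredients are classical. The comparison with the uniform output distribution is taken from [2]. The first observation is a standard mixture bound, related to Shannon's formula for a sum of channels [1]. The mean of the maximum of a random walk is bounded by Kingman's method [5] of squaring Lindley's recursion [6]; its finiteness goes back to Kiefer and Wolfowitz [7]. Such maxima were linked to convergence rates in the law of large numbers by Chow and Lai [8], and they underlie Curien's proof of the strong law [9]. Our contribution is to combine these tools for the capacity problem.

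*Notation.*— Information is measured in nats, with $0\ln0:=0$. Dividing by $\ln 2$ gives the statements in bits used in [2]. We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$. The set of probability vectors on $[n]$ is $\Delta_n$, and $u\in\Delta_m$ is the uniform distribution on the outputs.

*Structure.*— Section 2 states and proves the theorem, and Section 3 concludes. Appendix A gives an example concerning the hypotheses, which the proof does not use.

## 2. Asymptotic Capacity

Let $(V_{x,y})_{x,y\in\mathbb N}$ be independent copies of a nonnegative random variable $V$.

**Assumption 2.1.** $\mathbb E[V]>0$ and $\mathbb E[(V\ln V)^2]<\infty$.

Since $V^2\le e^2+(V\ln V)^2$, the variance of $V$ is then finite.

**Assumption 2.2.** The number of outputs is $m=\lceil\gamma n\rceil$ for a fixed $\gamma>0$.

Define the channel $\mathsf W^{(n)}$ by

$$
\mathsf W^{(n)}_{x,y}:=\frac{V_{x,y}}{\sum_{j\in[m]}V_{x,j}},\qquad x\in[n],\ y\in[m].
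$$

A row whose denominator vanishes is set equal to $u$; any other convention would do. Put $C_n:=C(\mathsf W^{(n)})$. This is a random variable, because $I$ is continuous on a compact set and so $C$ is continuous.

**Theorem 2.3** (Asymptotic capacity). *Under Assumptions 2.1 and 2.2,*

$$
\lim_{n\to\infty}C_n=\frac{\mathrm{Ent}(V)}{\mathbb E[V]}=\frac{\mathbb E[V\ln V]}{\mathbb E[V]}-\ln\mathbb E[V]
$$

*almost surely and in $L^s$ for every $1\le s<\infty$, in particular in $L^2$.*

*Proof.* See Section 2A. ∎

**Remark 2.4** (Coupling). All channels are cut from one array, as is implicit in the use of the strong law in [2]. Convergence in $L^s$ depends only on the law of each $C_n$, so it holds for any coupling. Almost sure convergence can fail under the same assumptions if the matrix is redrawn independently for each $n$ (Example A.1(ii)).

**Remark 2.5** (Moments). If only $\mathbb E[V]>0$ and $\mathbb E[V\ln V]<\infty$ are assumed, every fixed row still obeys the law of large numbers. Nevertheless $C_n$ may tend to infinity (Example A.1(i)). Thus [2, Corollary 2.4], which claims the limit under these weaker conditions, does not hold, and the rows must be controlled jointly.

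### A. Proof of Theorem 2.3

We start with an elementary identity (see, e.g., [10]). For any channel $\mathsf W$, any $p\in\Delta_n$ and any $q\in\Delta_m$ with positive entries, expanding the logarithms gives

$$
I(p,\mathsf W)=\sum_x p_x\,D(\mathsf W_x\|q)-D(p\mathsf W\|q). \tag{2}
$$

**Lemma 2.6** (Exceptional rows). *Let $K\in\mathbb R$ and $B\subseteq[n]$. If $D(\mathsf W_x\|u)\le K$ for all $x\in[n]\setminus B$, then $C(\mathsf W)\le\ln(e^K+|B|)$.*

*Proof.* Put $Z:=e^K+|B|$ and $q:=\big(e^Ku+\sum_{x\in B}\mathsf W_x\big)/Z$. For $x\in B$ we have $q\ge\mathsf W_x/Z$ entrywise, and for the other $x$ we use $q\ge e^Ku/Z$. In both cases $D(\mathsf W_x\|q)\le\ln Z$. The claim follows from (2), since $D(p\mathsf W\|q)\geq0$. ∎

**Lemma 2.7** (Kingman's bound). *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $-\varepsilon<0$ and finite variance. Then $M:=\sup_{j\ge0}(\xi_1+\dots+\xi_j)$ satisfies $\mathbb E[M]\le\mathbb E[\xi_1^2]/(2\varepsilon)$.*

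*Proof.* Let $R_k:=\max_{0\le j\le k}(\xi_1+\dots+\xi_j)$, which is nonnegative and square integrable. We have $R_k\le R_{k+1}=(\xi_1+R_k')_+$, where $R_k'$ is the copy of $R_k$ built from $\xi_2,\dots,\xi_{k+1}$. As $R_k'$ is independent of $\xi_1$,

$$
\mathbb E[R_k^2]\le\mathbb E[(\xi_1+R_k')^2]=\mathbb E[\xi_1^2]-2\varepsilon\,\mathbb E[R_k]+\mathbb E[R_k^2].
$$

Cancel $\mathbb E[R_k^2]$ and let $k\to\infty$ by monotone convergence. ∎

We now turn to the random channel $\mathsf W:=\mathsf W^{(n)}$. Rescaling $V$ affects neither the channel, nor Assumption 2.1, nor the ratio $\mathrm{Ent}(V)/\mathbb E[V]$. So we assume $\mathbb E[V]=1$, and the claimed limit is $h:=\mathbb E[V\ln V]\geq 0$. Suppressing the dependence on $n$, write

$$
a_x:=\frac1m\sum_{y\in[m]}V_{x,y},\qquad b_x:=\frac1m\sum_{y\in[m]}V_{x,y}\ln V_{x,y}.
$$

Whenever $a_x>0$, we have $\mathsf W_{x,y}=V_{x,y}/(ma_x)$ and

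$$
D(\mathsf W_x\|u)=\frac{b_x-a_x\ln a_x}{a_x}. \tag{3}
$$

**Lemma 2.8** (Upper bound). *Under Assumptions 2.1 and 2.2, $\limsup_nC_n\le h$ almost surely, and $\sup_ne^{C_n}$ is integrable.*

*Proof.* Fix $\varepsilon>0$ and put $K:=h+2\varepsilon$. The variables

$$
\xi_{x,y}:=V_{x,y}\ln V_{x,y}+1-(1+K)V_{x,y}+\varepsilon
$$

are i.i.d. with mean $-\varepsilon$ and finite variance. By Lemma 2.7, the identically distributed variables $M_x:=\sup_{j\ge0}\sum_{y=1}^j\xi_{x,y}$ are integrable. Define

$$
B_n:=\{x\in[n]:M_x>\varepsilon m\},\qquad B:=\{x\in\mathbb N:M_x>\varepsilon\gamma x\}.
$$

Then $B_n\subseteq B$ for every $n$, because $m\ge\gamma x$ for $x\in[n]$. Moreover,

$$
\mathbb E\big[|B|\big]=\sum_{x\ge1}\mathbb P[M_1>\varepsilon\gamma x]\le\frac{\mathbb E[M_1]}{\varepsilon\gamma}<\infty. \tag{4}
$$

If $x\in[n]\setminus B_n$, then $\sum_{y\in[m]}\xi_{x,y}\le\varepsilon m$, which reads

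$$
b_x+1-a_x\le Ka_x .
$$

This forces $a_x>0$, since $a_x=0$ implies $b_x=0$. Now (3) and the inequality $-a\ln a\le1-a$ give $D(\mathsf W_x\|u)\le K$. By Lemma 2.6,

$$
e^{C_n}\le e^K+|B_n|\le e^K+|B|\qquad\text{for all }n.
$$

Together with (4), this proves the integrability. Finally, almost surely $B$ is finite and every $M_x$ is finite, so $B_n$ is empty as soon as $\varepsilon m\ge M_x$ for all $x\in B$. From then on $C_n\le h+2\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

**Lemma 2.9** (Lower bound). *Under Assumptions 2.1 and 2.2, $\liminf_nC_n\ge h$ almost surely.*

*Proof.* Fix $k\in\mathbb N$. For $n\ge k$, let $p$ be uniform on the first $k$ inputs. By the strong law of large numbers, almost surely, for all $x,x'\in[k]$,

$$
a_x\to1,\qquad b_x\to h,\qquad c_{x,x'}:=\frac1m\sum_{y\in[m]}V_{x,y}V_{x',y}\to1+\mathrm{Var}[V]\,\mathbf 1_{\{x=x'\}}.
$$

Hence $D(\mathsf W_x\|u)\to h$ for $x\in[k]$, by (3). For large $n$, Jensen's inequality gives

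$$
D(p\mathsf W\|u)\le\ln\Big(m\sum_{y}(p\mathsf W)_y^2\Big)=\ln\Big(\frac1{k^2}\sum_{x,x'\in[k]}\frac{c_{x,x'}}{a_xa_{x'}}\Big)\longrightarrow\ln\Big(1+\frac{\mathrm{Var}[V]}k\Big).
$$

So (2) with $q=u$ yields $\liminf_nC_n\ge h-\ln(1+\mathrm{Var}[V]/k)$ almost surely. Let $k\to\infty$. ∎

Lemmas 2.8 and 2.9 show that $C_n\to h$ almost surely. The nonnegative variable $\sup_nC_n$ has an integrable exponential, so it lies in every $L^s$ with $1\le s<\infty$. Dominated convergence gives $C_n\to h$ in $L^s$, and Theorem 2.3 is proved. ∎

## 3. Conclusion and Discussion

We have proved the capacity formula of [2], under its original assumptions, from the identity (2), the strong law of large numbers and one estimate on a random walk. The proof also shows that $\sup_n e^{C_n}$ is integrable, which gives convergence of all moments.

The two bounds use the hypotheses differently. The lower bound only needs $m\to\infty$ and a finite variance of $V$. The proportionality of the alphabets and the second moment of $V\ln V$ enter only through (4). It would be interesting to see whether counting exceptional rows also gives rates of convergence under moment assumptions alone.

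## Appendix A: A heavy-tailed example

**Example A.1** (Pareto distribution). Let $m=n$ and $\mathbb P[V>t]=t^{-\alpha}$ for $t\ge1$, where $\alpha>1$. Then $\mu:=\mathbb E[V]=\alpha/(\alpha-1)$ and $\mathbb E[V\ln V]=\alpha/(\alpha-1)^2$. In particular, $\mathrm{Ent}(V)/\mathbb E[V]<1/(\alpha-1)$. We claim that for each $k\ge2$ there is $c=c(k,\alpha)>0$ such that

$$
\mathbb P\big[C_n\ge\tfrac23\ln k-\ln2\big]\ge\big(1-e^{-cn^{2-\alpha}}\big)^k\qquad\text{for all }n\ge k. \tag{5}
$$

Call an entry of $\mathsf W$ *large* if it is at least $2/3$. The entry $\mathsf W_{x,y}$ is large whenever $V_{x,y}>4\mu n$ and the other variables in its row sum to at most $2\mu n$. By independence and Markov's inequality, this has probability at least $\rho:=\frac12(4\mu n)^{-\alpha}$.

Choose disjoint sets $J_1,\dots,J_k\subseteq[n]$ of size $\ell:=\lfloor n/k\rfloor\ge n/(2k)$. The rows are independent, and each has at most one large entry. So the block $J_i\times J_i$ contains a large entry with probability at least $1-(1-\ell\rho)^\ell\ge1-e^{-\ell^2\rho}$, independently for different $i$. If every block contains one, then there are $k$ inputs that can each be decoded with error probability at most $1/3$. Fano's inequality then gives $C_n\ge\ln k-\ln2-\frac13\ln k$, which proves (5).

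(i) Let $1<\alpha<2$. For each $k$, the probability that the event in (5) fails is summable in $n$. By the first Borel–Cantelli lemma, $C_n\to\infty$ almost surely, although $\mathbb E[V\ln V]<\infty$.

(ii) Let $\alpha=2+\frac1{16}$ and $k=16$. Assumption 2.1 holds, and $\mathrm{Ent}(V)/\mathbb E[V]<1$. The right-hand side of (5) is asymptotic to $c^{16}/n$, which is not summable. If the channels for different $n$ are drawn independently, the second Borel–Cantelli lemma gives $\limsup_nC_n\ge\frac53\ln2>1$ almost surely.
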